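\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\T}{\mathbb{T}}
\newcommand{\ii}{\mathrm{i}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\title{Speed Locking and Coexisting Rotating Bumps\\ in a Ring Network with Slow Synaptic Depression}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\section*{Abstract}
We ask how many rotation speeds a ring attractor network with synaptic depression can sustain at one set of parameters. The network is the mean field ring of Igarashi, Oizumi and Okada, with infinitely many neurons, parallel updating, uniform coupling $J_0$ and cosine coupling $J_1>0$. We fix the degree of depression $\gamma>0$ and take the recovery time $\tau$ large and the noise low, $\beta J_1\ge\tau^2$. Every simple root of an equation for the bump width then gives a rotating bump, with an explicit leading-order speed $\alpha_0\propto\tau^{-1/2}$. Although the network is rotation invariant and unforced, the speed can lock to within $O(1/(q\tau))$ of a fraction $p/q$ that approximates $\alpha_0$ to order $q^{-2}$. We obtain the locking condition in closed form for $q\le\tau^{0.6}$. Different fractions give different bumps of the same network. For every $\gamma$, a positive proportion of the networks with $\tau_*\le\tau\le2\tau_*$ and $|J_0/J_1|\le\tau_*^{-0.52}$ have at least $c\log\tau$ stable rotating bumps when $\tau_*$ is large. These bumps all turn in the same direction, with distinct speeds.

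\section{Introduction}

A synapse that is driven repeatedly runs short of transmitter and responds more weakly until it has recovered \cite{Abbott,Tsodyks}. In a ring attractor network \cite{BenYishai}, this depression pushes a bump of activity away from the neurons it has just used, and the bump may circle the ring indefinitely \cite{York}. Igarashi, Oizumi and Okada \cite{IOO} derived mean field equations for stochastic binary neurons with depression and parallel updating. By iterating these equations, they located the rotating bump (RB) in the phase diagram. We ask whether this phase consists of one state. How many speeds can the ring sustain at the same parameters?

Earlier analyses of depression in continuous time suggest a small number. Slow and fast traveling solutions have been obtained for a step gain function \cite{KB} and within a Gaussian approximation \cite{Fung}. For a smooth gain function on the line, Faye proved that a stable pulse exists \cite{Faye}, and Hastings proved that there are at least two pulses \cite{Hastings}. Traveling waves have also been constructed in a discrete-time ring with refractoriness \cite{AW}. Larger families of speeds are known in other models. Parks and Kilpatrick find a discrete family of stable speeds in neural fields coupled with delays \cite{Parks}, and integrate-and-fire networks have waves indexed by their number of spikes \cite{ADW}. Rational speeds occur for fronts in coupled map lattices, where the lattice supplies a spatial period \cite{CAV}. A continuous symmetry, on the other hand, usually prevents frequency locking \cite{Rand}.

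We show that the ring of \cite{IOO} supplies a spatial period by itself. A bump that makes $p$ turns in $q$ steps uses some neurons once more per cycle than their neighbors. It therefore writes a grating of period $1/q$ into the synapses, and the grating acts back on the bump. This resembles the quantization of the orbits of a walking droplet by its own wave field \cite{Fort}. Here the grating can correct the speed by an amount of order $q^{-2}$, which is also the accuracy of continued fraction approximations. Many fractions can thus capture the bump in one network. We know of no earlier description of this mechanism.

We work with infinitely many neurons, slow recovery and low noise, as specified in \S\ref{sec:model}. We first construct RBs, compute their speed, and derive the condition for locking to $p/q$ with $q\le\tau^{0.6}$ (\S\ref{sec:mf}, Theorem~\ref{thm:lock}). Next, for weak uniform connections and a class of locked RBs, we show that stability is decided by the fractional part of $q$ times the bump width (\S\ref{sec:stab}, Theorem~\ref{thm:stab}). Finally, we prove that a positive proportion of networks have at least $c\log\tau$ RBs, and at least $c\log\tau$ stable ones when the uniform connections are weak (\S\ref{sec:count}, Theorem~\ref{thm:count}). In particular, the number of coexisting stable RBs is unbounded over the parameters of the model, for every fixed degree of depression.

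\section{Model}
\label{sec:model}

We label a neuron of preferred orientation $\pi x$ by $x\in\T=\mathbb R/\mathbb Z$. For infinitely many neurons, the equations of \cite{IOO} for the firing rate $m_t$ and the mean synaptic efficacy $X_t$ are
\begin{align}
m_{t+1}(x)&=g_\beta\Bigl(\int_\T[J_0+J_1\cos2\pi(x-y)]\,[2m_t(y)X_t(y)-1]\,dy\Bigr),\label{eq:m}\\
X_{t+1}(x)&=X_t(x)+\frac{1-X_t(x)}{\tau}-Um_t(x)X_t(x),\label{eq:X}
\end{align}
where $g_\beta(h)=\frac12(1+\tanh\beta h)$. The degree of depression is $\gamma=\tau U$. We take $J_1>0$ and put $b=J_0/J_1$.

An RB with speed $\alpha$, in turns per step, is a solution $(m,X)(x-t\alpha)$ with a single-peaked rate profile $m$. It is a fixed point of the dynamics in the rotating frame, and the linearization on $C(\T)^2$ has the eigenvalue $1$ by symmetry. We call the RB \emph{stable} if this eigenvalue is algebraically simple and the rest of the spectrum lies in a disc of radius less than $1$.

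The following assumptions hold throughout. We fix $\gamma>0$, let $\tau\to\infty$, and require
\[
\beta J_1\ge\tau^2 .
\]
We let $a_0\in(0,1)$ be a simple root of
\[
\Phi(a)=\sin2\pi a-\pi b\,(1+\gamma a-2a).
\]
This root will be the limiting width of the bump. For small $b$ there is such a root $a_0=\frac12-\frac{\gamma b}4+O(b^2)$, and $a_0=\frac12$ is a root only for $b=0$. We define
\begin{gather*}
\alpha_0=\frac1{2\pi}\sqrt{U(1-a_0)(1-\pi a_0\cot\pi a_0)},\qquad
\Gamma=\frac{\gamma}{1+\gamma a_0},\\
R_0=\frac{\sin\pi a_0}{\pi(1+\gamma a_0)},\qquad \delta=\tau^{-1/2},\qquad \rho=1-\delta^2 .
\end{gather*}
All estimates are uniform in $\beta$ and on compact sets of such pairs $(b,a_0)$. The letters $c,C$ denote positive constants. We write $e(x)=e^{2\pi\ii x}$, $\{x\}$ for the fractional part, and $\|x\|$ for the distance to the nearest integer. BV stands for bounded variation.

\section{Mean field theory of the rotating bump}
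\label{sec:mf}

\subsection{Macroscopic equations}
The input in eq.~(\ref{eq:m}) depends only on the order parameters
\[
Y=\int mX\,dx,\qquad Z=\int mX\,e(x)\,dx .
\]
We therefore consider profiles with position $\psi$, width $a$ and amplitude $R$,
\begin{equation}
m(x)=g_\beta\bigl(2J_1R\,[\cos2\pi(x-\psi)-\cos\pi a]\bigr).\label{eq:profile}
\end{equation}
Their values at the next step are given by
\begin{equation}
R'e(\psi')=Z,\qquad 2R'\cos\pi a'=b(1-2Y).\label{eq:update}
\end{equation}
Set $\psi=0$. If $m$ rotates with speed $\alpha$, the unique rotating solution of eq.~(\ref{eq:X}) is
\begin{equation}
X(x)=\delta^2\sum_{n\ge0}\Pi_n(x),\qquad \Pi_n(x)=\prod_{k=1}^n\bigl(\rho-Um(x+k\alpha)\bigr).\label{eq:series}
\end{equation}
Thus $Y$ and $Z$ are continuous functions of $(a,R,\alpha)$. We have an RB exactly when the three functions
\begin{gather*}
F_1=R-\Re\bigl(Ze(-\alpha)\bigr),\qquad F_2=2\Re\bigl(Ze(-\alpha)\bigr)\cos\pi a-b(1-2Y),\\
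F_3=\Im\bigl(Ze(-\alpha)\bigr)
\end{gather*}
vanish. From now on, we consider only $\alpha\in[\alpha_0/2,2\alpha_0]$ and $(a,R)$ in a small fixed neighborhood of $(a_0,R_0)$, and ``RB'' means a solution in this range.

\subsection{Expansion of the order parameters}
Let $\chi$ be the indicator function of $|x|<a/2$. Let $A$ be the odd periodic primitive of $\chi-a$, so that $A(x)=(1-a)x$ for $|x|<a/2$. Put
\[
u=-\log(1-U/\rho),\qquad \kappa=-\log\rho+ua .
\]
Up to relative errors $O(\delta^2)$, these equal $U$ and $(1+\gamma a)\delta^2$. We also need
\begin{gather*}
W(s)=-\int\chi(x)\chi(x+s)\sin2\pi x\,dx=\sum_{j\ge1}w_j\sin2\pi js,\\
Q(s)=\sum_{n\ge1}e^{-\kappa n}\sin2\pi ns=\Im\frac1{e^{\kappa-2\pi\ii s}-1}.
\end{gather*}
The Fourier series of $\chi$ and an integration by parts give
\begin{equation}
w_j=\frac{2\sin\pi ja}{\pi j}\int\chi\sin2\pi x\,\sin2\pi jx\,dx
=-\frac{\sin\pi a\,\sin2\pi ja}{\pi^2j^2}+O(j^{-3}).\label{eq:w}
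\end{equation}

\begin{lemma}\label{lem:order}
We have $\Im Z=O(\delta)$ and
\begin{gather*}
Y=\frac a{1+\gamma a}+O(\delta^2),\qquad \Re Z=\frac{\sin\pi a}{\pi(1+\gamma a)}+O(\delta^2),\\
\Im Z=\frac u{1+\gamma a}\sum_{j\ge1}w_jQ(j\alpha)+O(\delta^3).
\end{gather*}
\end{lemma}

\begin{proof}
Let $X^\chi$ be the series (\ref{eq:series}) with $\chi$ in place of $m$. Eq.~(\ref{eq:X}) gives
\[
\|X-X^\chi\|_1\le\rho\|X-X^\chi\|_1+U\|m-\chi\|_1 .
\]
Since $\|m-\chi\|_1=O(\delta^4)$, replacing $mX$ by $\chi X^\chi$ changes $Y$ and $Z$ by $O(\delta^4)$.

Let $D_n=D_n^\chi$ be the difference between a sum along the rotation and the corresponding integral, as in Lemma~\ref{lem:rot} of the Appendix. Then
\[
S_n(x):=\sum_{k=1}^n\bigl(\chi(x+k\alpha)-a\bigr)=\frac{A(x+n\alpha)-A(x)}\alpha+D_n(x).
\]
Here $D_n=O(d_n)$ with $d_n=1+n\alpha$, so $u|S_n|\le C\delta(1+\kappa n)$.

Write $\langle\cdot\rangle$ for the average over $n\ge0$ with weights $(1-e^{-\kappa})e^{-\kappa n}$, and put
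\[
\bar X=\frac{\delta^2}{1-e^{-\kappa}}=\frac1{1+\gamma a}+O(\delta^2).
\]
Then
\begin{equation}
X^\chi=\bar X\langle e^{-uS_n}\rangle=\bar X\Bigl(1-u\langle S_n\rangle+\frac{u^2}2\langle S_n^2\rangle+O(\delta^3)\Bigr).\label{eq:taylor}
\end{equation}
In particular $\Im Z=O(\delta)$. By Lemma~\ref{lem:rot}(i) and summation by parts,
\begin{equation}
\langle f(x+n\alpha)\rangle=O(\delta)\quad\text{for BV functions $f$ of mean zero.}\label{eq:avg}
\end{equation}

The function $D_n$ is nearly periodic with period $\alpha$. Indeed, for $0\le j\le1/\alpha$, eq.~(\ref{eq:cocycle}) gives
\[
D_n(x+j\alpha)-D_n(x)=D_j(x+n\alpha)-D_j(x)=O(1).
\]
Hence $D_n=\tilde D+O(1)$ on $[-\frac12,\frac12)$, where $\tilde D=O(d_n)$ has period $\alpha$. We apply Lemma~\ref{lem:rot}(iii) to $\tilde D$ and $\tilde D^2$, using $\int D_n=0$ to bound the mean of $\tilde D$. For BV functions $f$ this yields
\begin{equation}
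\int fD_n=O(1+\alpha d_n),\qquad \int fD_n^2=O(d_n+\alpha d_n^2)\ \text{ if }\int f=0.\label{eq:weak}
\end{equation}

For the even functions $f=\chi$ and $f=\chi\cos2\pi x$ we have $\int fA=0$. Eqs.~(\ref{eq:avg}) and (\ref{eq:weak}) then give $\int f\langle S_n\rangle=O(1)$. This proves the formulas for $Y$ and $\Re Z$.

For $f=\chi\sin2\pi x$, the linear term of eq.~(\ref{eq:taylor}) is exactly
\[
-u\int f\langle S_n\rangle=u\sum_{k\ge1}e^{-\kappa k}W(k\alpha)=u\sum_{j\ge1}w_jQ(j\alpha).
\]
For the quadratic term put $B(s)=\int f(x)[A(x+s)-A(x)]^2dx$. This function is Lipschitz and odd, because $f$ and $A$ are odd. By eq.~(\ref{eq:weak}),
\[
\int fS_n^2=\alpha^{-2}B(n\alpha)+O(\alpha^{-1}+d_n+\alpha d_n^2).
\]
Its average is $O(1/\delta)$ by eq.~(\ref{eq:avg}). The quadratic term thus contributes $O(\delta^3)$.
\end{proof}

\subsection{Equation for the speed}
By Lemma~\ref{lem:order},
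\[
F_1=R-\frac{\sin\pi a}{\pi(1+\gamma a)}+O(\delta^2),\qquad F_2=\frac{\Phi(a)}{\pi(1+\gamma a)}+O(\delta^2).
\]
Choose $C_1$ and then $C_2$ large, and let $\mathcal B$ be the box $|a-a_0|\le C_1\delta^2$, $|R-R_0|\le C_2\delta^2$. Every RB lies in $\mathcal B$. Moreover, $F_2$ has opposite signs on the two $a$-faces, and $F_1$ on the two $R$-faces. The Poincar\'e--Miranda theorem therefore gives the following test.

\medskip
\noindent\emph{Sign test.} If $F_3>0$ throughout $\mathcal B$ at one speed and $F_3<0$ throughout $\mathcal B$ at another, there is an RB with a speed between the two.
\medskip

We now evaluate $F_3$ on $\mathcal B$. Since $(e^z-1)^{-1}=z^{-1}-\frac12+O(|z|)$, we have for $|s|\le\frac12$
\begin{equation}
Q(s)=\frac{2\pi s}{\kappa^2+4\pi^2s^2}+O(\kappa+|s|),\qquad |Q(s)|\le C\min(\tau,|s|^{-1}).\label{eq:Q}
\end{equation}
For $j\le1/(2\alpha)$ this gives $Q(j\alpha)=(2\pi j\alpha)^{-1}+O(j\delta)$. Also,
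\[
\sum_{j\ge1}\frac{w_j}{2\pi j}=\int\chi A\sin2\pi x\,dx=\frac{(1-a)(\sin\pi a-\pi a\cos\pi a)}{2\pi^2},
\]
and the terms of this sum with $j>1/(2\alpha)$ total $O(\delta^2)$. Hence
\begin{equation}
\frac{1+\gamma a}{4\sin\pi a}F_3=\frac{\alpha_0^2-\alpha^2}{2\alpha}+\frac{H}{4\sin\pi a}+O(\delta^3\log\tau),\label{eq:speed}
\end{equation}
where the high harmonics are collected in
\[
H=u\sum_{j>1/(2\alpha)}w_jQ(j\alpha).
\]
For $\lfloor1/\alpha\rfloor$ consecutive values of $j$, the points $j\alpha$ are $\alpha$-separated on $\T$. The sum of $|Q(j\alpha)|$ over such a run is therefore $O(\tau+\alpha^{-1}\log\tau)=O(\tau)$. Since $w_j=O(j^{-2})$, we obtain
\begin{equation}
H=O(\delta^2).\label{eq:H}
\end{equation}

\subsection{Results}
Let $p/q$ be a reduced fraction with $1/(2\alpha_0)\le q\le\tau^{0.6}$. We define its detuning $d$, its width phase $\zeta$, and the slip $v$ of a speed $\alpha$ relative to it by
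\[
d=q^2\Bigl(\alpha_0-\frac pq\Bigr),\qquad \zeta=1-2\{qa_0\},\qquad \alpha=\frac pq+\frac{(1+\gamma a_0)\,v}{2q\tau}.
\]
An RB is \emph{locked} to $p/q$ if its slip is bounded. Its speed then differs from $p/q$ by $O(1/(q\tau))$, which is much smaller than $q^{-2}$. Put
\begin{equation}
\Lambda(\zeta,v)=v\Bigl[\zeta-\frac{\sinh(\zeta/v)}{\sinh(1/v)}\Bigr]
=\frac2{\pi^2}\sum_{l\ge1}\frac{\sin\pi l(1-\zeta)}{l^2}\,\frac{\pi lv}{1+\pi^2l^2v^2},\label{eq:Lambda}
\end{equation}
with $\Lambda(\zeta,0)=0$. The two expressions agree by the classical series
\[
\sum_{l\ge1}\frac{l\sin lt}{l^2+y^2}=\frac\pi2\,\frac{\sinh y(\pi-t)}{\sinh y\pi}\qquad(0<t<2\pi),
\]
used with $y=1/(\pi v)$ and with $y\to0$. The function $\Lambda$ is odd in each variable and $|\Lambda|\le\frac16$. It is positive for $0<\zeta<1$ and $v>0$, by the convexity of $\sinh$.

\begin{theorem}\label{thm:lock}
Under the assumptions of \S\ref{sec:model}, fix $V,\varepsilon>0$ and let $\tau$ be large. Let $p/q$ be a reduced fraction with $1/(2\alpha_0)\le q\le\tau^{0.6}$.

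(a) An RB exists. Every RB has $a=a_0+O(1/\tau)$ and $\alpha=\alpha_0+O(1/\tau)$.

(b) If an RB has slip $|v|\le V$ relative to $p/q$, then
\begin{equation}
q^2\Bigl(\alpha_0-\frac pq\Bigr)=\frac\Gamma8\,\Lambda(\zeta,v)+o(1).\label{eq:rule}
\end{equation}

(c) Suppose that $d-\frac\Gamma8\Lambda(\zeta,\cdot)$ is at least $\varepsilon$ at one end of a subinterval of $[-V,V]$ and at most $-\varepsilon$ at the other. Then there is an RB whose slip lies in this subinterval.
\end{theorem}

\begin{proof}
Part (a) follows from eqs.~(\ref{eq:speed}) and (\ref{eq:H}) and the sign test.

Now let $|v|\le V$. Since $q\alpha=p+O(\delta^2)$ and $p\ge1$, all positive multiples of $q$ occur in $H$. Fix an integer $L$ and split $H$ into three parts.

First take $j>Lq$. For $q$ consecutive values of $j$, the points $j\alpha$ are $1/(2q)$-separated. The sum of $|Q(j\alpha)|$ over them is $O(\tau+q\log q)=O(\tau)$. These terms contribute $O(L^{-1}q^{-2})$.

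Next take $j\le Lq$ with $q\nmid j$. Here $\|j\alpha\|\ge\frac12\|jp/q\|$ and $w_j=O(\delta^2)$. These terms contribute $O(\delta^4Lq\log q)$, which is $o(q^{-2})$ because $q^3\le\tau^{1.8}$.

Finally take $j=lq$ with $l\le L$. Eq.~(\ref{eq:Q}) gives
\[
uQ(lq\alpha)=\Gamma\frac{\pi lv}{1+\pi^2l^2v^2}+o(1).
\]
In eq.~(\ref{eq:w}) we may replace $a$ by $a_0$, since $q(a-a_0)=o(1)$.

Letting $\tau\to\infty$ and then $L\to\infty$, we find
\[
q^2H=-\tfrac12\Gamma\sin\pi a_0\,\Lambda(\zeta,v)+o(1)
\]
uniformly on $\mathcal B$. In both (b) and (c) we have $\alpha=\alpha_0+O(q^{-2})$. In (b) this follows from eq.~(\ref{eq:speed}), and in (c) from $|d|\le\Gamma/48$. The right side of eq.~(\ref{eq:speed}), multiplied by $q^2$, is therefore $d-\frac\Gamma8\Lambda(\zeta,v)+o(1)$. This proves (b), and the sign test proves (c).
\end{proof}

Eq.~(\ref{eq:rule}) forces $|d|\le\Gamma/48+o(1)$. If $\Gamma<24$, Legendre's criterion shows that every fraction satisfying it is a continued fraction convergent of $\alpha_0$.

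\section{Ring network with weak uniform connections}
\label{sec:stab}
In this section $a_0$ is the root near $\frac12$, and we consider an RB locked to $p/q$ with
\begin{equation}
|b|\le\tau^{-0.51},\qquad \tau^{0.55}\le q\le\tau^{0.6},\qquad |\zeta|\le\tfrac13,\qquad |v|\le1.\label{eq:regime}
\end{equation}
Put
\[
\omega=\frac{2\pi p}q,\qquad \sigma=\frac{\Gamma\zeta}{2q}.
\]
We will use the following consequences of (\ref{eq:regime}) and Theorem~\ref{thm:lock}(a):
\begin{gather*}
a=\tfrac12+o(\delta),\qquad \omega^2=\tfrac U2\bigl(1+O(\delta)\bigr),\qquad \frac{\bar X}{2\pi R}=\tfrac12+O(\delta^2),\qquad \Gamma\le2+o(1),\\
\delta^2=o(1/q),\qquad 1/q=o(\delta),\qquad p\to\infty,\qquad upq\log q\to0 .
\end{gather*}
Implied constants do not depend on $\zeta$ or $v$.

\subsection{Stability analysis}
After one step, the rate of every state near the RB has the form (\ref{eq:profile}). The nonzero spectrum can therefore be computed in the variables $(\psi,a,R,X)$.

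Let $\mu_\psi,\mu_a,\mu_R$ be the derivatives of $m$ with respect to $\psi,a,R$. The function $\mu_\psi=-m'$ is odd with $\|\mu_\psi\|_1\le2$. The function $\mu_a$ is even with $\|\mu_a\|_1=O(1)$, and $\|\mu_R\|_1=O(\delta^4)$. By eq.~(\ref{eq:update}), a perturbation $(\Delta m,\Delta X)$ changes the next value of coordinate $i$ by $\int f_i\,(X\Delta m+m\Delta X)$, where
\[
f_\psi=\frac{\sin2\pi(x-\alpha)}{2\pi R},\qquad f_R=\cos2\pi(x-\alpha),\qquad f_a=O(|b|).
\]
In the rotating frame,
\[
\Delta X_{t+1}(x)=\bigl[(\rho-Um)\Delta X_t-UX\Delta m_t\bigr](x+\alpha).
\]
The part acting on $\Delta X_t$ has norm at most $\rho$. We eliminate $\Delta X$ by a Schur complement. The spectrum in $|\lambda|>\rho$ then consists, with multiplicities, of the zeros of $\det(\lambda-M(\lambda))$, where
\[
M_{ij}(\lambda)=\int f_iX\mu_j-U\sum_{n\ge1}\lambda^{-n}\int(f_im)(y-n\alpha)\,G_n(y)\,\mu_j(y)\,dy
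\]
and $G_n(y)=\Pi_{n-1}(y-n\alpha)X(y)$. By rotation invariance, the $\psi$ column of $M(1)$ is $(1,0,0)^{\mathsf T}$.

\subsubsection{Reduction to a scalar equation}
We have $-\log(\rho-Um)=-\log\rho+um+O(\delta^4)$ and $\|m-\chi\|_1=O(\delta^4)$. As in Lemma~\ref{lem:order}, this gives
\[
e^{\kappa n}\Pi_n(x)=1-\frac u\alpha[A(x+n\alpha)-A(x)]-uD_n^m(x)+O(\delta^2e^{\kappa n/2}).
\]
By eq.~(\ref{eq:avg}), it follows that
\[
X(y)=\bar X\Bigl[1+\frac u\alpha A(y)-u\langle D_n^m(y)\rangle+O(\delta^2)\Bigr].
\]
The terms $A(y)$ cancel in the product $G_n$, so that
\begin{equation}
G_n(y)=\bar Xe^{-\kappa n}\Bigl[1+\frac u\alpha A(y-n\alpha)+\ell_n(y)\Bigr]+O(\delta^2e^{-\kappa n/2}),\label{eq:G}
\end{equation}
where $\ell_n(y)=-uD_n^m(y-n\alpha)-u\langle D_\cdot^m(y)\rangle$. Lemma~\ref{lem:rot}(ii) and eq.~(\ref{eq:cocycle}) give
\begin{equation}
|\ell_n|\le\frac{C(1+\kappa n)}q,\qquad |\ell_{n+k}-\ell_n|\le Cup\quad(0\le k\le q).\label{eq:ell}
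\end{equation}

In particular, $M$ is analytic and bounded for $|\lambda|\ge e^{-\kappa/4}$. Its $a$ row is $O(|b|)$ and its $R$ column is $O(\delta^4)$. The $(a,R)$ block of $\lambda-M$ thus has determinant $\lambda^2(1+o(1))$. Dividing $\det(\lambda-M)$ by this determinant, we obtain an analytic function with the same zeros,
\begin{equation}
E(\lambda)=\lambda-M_{\psi\psi}(\lambda)+O\bigl(|b|\,|M_{\psi a}(\lambda)|+\delta^4\bigr),\qquad E(1)=0.\label{eq:E}
\end{equation}

\subsubsection{Approximation by a rational function}
Write $\lambda=e^z$, with $\Im z=\omega r\in[-\pi,\pi]$. Define
\[
E_1(\lambda)=\lambda-1+\sigma+\frac U4\sum_\pm\frac1{e^{\kappa+z\mp\ii\omega}-1},\qquad \Omega(r)=r+\frac r{1-r^2}.
\]
If $z/(\ii\omega)$ is bounded and stays away from $\pm1$, then
\begin{equation}
E_1=\sigma+\ii\omega\,\Omega\bigl(z/(\ii\omega)\bigr)+O(\delta^2).\label{eq:E1}
\end{equation}
The function $\Omega$ has zeros $0,\pm\sqrt2$, and $\Omega'\ge1$. We need precise estimates only on the neighborhood
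\[
\mathcal S=\{r:|r|\le0.5\ \text{ or }\ 1.2\le|r|\le1.9\}
\]
of these zeros. Evaluation at the endpoints shows that $|\Omega|\ge\frac76$ outside $\mathcal S$.

\begin{lemma}\label{lem:E}
There are numbers $c_j$, $-q/2<j\le q/2$, with
\[
c_0=-\frac{\zeta+o(1)}{2q},\qquad |c_j|\le\frac{\pi\omega}8+o(\delta),
\]
and with $|c_j|\le C/|j|$ and $|\Im c_j|\le C\delta/|j|$ for $j\ne0$, such that the following holds. Let $-\kappa/4\le\Re z\le\kappa$, and choose $j$ so that $j\omega$ is nearest to $r\omega$ modulo $2\pi$. Then
\[
E=E_1+\frac{Uc_j}{e^{\kappa+z-\ii j\omega}-1}+\mathcal E .
\]
The error is $\mathcal E=o(\delta)$ for all $r$, and $|\mathcal E|\le(C|v|+o(1))/q$ for $r\in\mathcal S$.
\end{lemma}

\begin{proof}
\emph{Step 1: the kernel.} Define
\begin{gather*}
\phi_0=m\sin2\pi x,\qquad \phi_1=m\Bigl[\frac u\alpha A\sin2\pi x-\omega\cos2\pi x\Bigr],\\
k_i(s)=\frac12\int\phi_i(y-s)\,\mu_\psi(y)\,dy,\qquad k=k_0+k_1 .
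\end{gather*}
Both $k_i$ have mean zero, and $k_0$ is even. Their BV norms are $O(1)$ and $O(\delta)$, respectively. By eq.~(\ref{eq:G}) and $M_{\psi\psi}(1)=1$,
\[
\lambda-M_{\psi\psi}=\lambda-1+T(\lambda)-T(1)+o(1/q),
\]
where
\[
T(\lambda)=U\sum_{n\ge1}e^{-(\kappa+z)n}\Bigl[k(n\alpha)+\frac12\int\ell_n(y)\phi_0(y-n\alpha)\mu_\psi(y)\,dy\Bigr].
\]

The error in eq.~(\ref{eq:E}) is always $o(\delta)$. For $r\in\mathcal S$ it is $o(\delta^2)$, because $M_{\psi a}=O(\delta)$ there. Indeed, the first term of $M_{\psi a}$ is $O(\delta)$ by parity. In its series we may replace $(f_\psi m)(y-n\alpha)G_n(y)$ by $\frac12e^{-\kappa n}\phi_0(y-n\alpha)$ at a cost $O(\delta)$. Lemma~\ref{lem:rot}(i) and summation by parts bound what remains by $O(\delta)$.

\emph{Step 2: removal of $\ell_n$.} By eq.~(\ref{eq:ell}), the terms with $\ell_n$ contribute $O(1/q)$ to $T$. For $r\in\mathcal S$ we split them into blocks of $q$ consecutive terms. On a block starting at $n$, the weight $e^{-(\kappa+\Re z)n}\ell_n$ has size $O(e^{-\kappa n/2}/q)$ and varies by $O(up\,e^{-\kappa n/2})$. The block sum of $\phi_0(y-n\alpha)e^{-\ii\omega rn}$ is $O(\alpha^{-1}+p)=o(q)$, by Lemma~\ref{lem:rot}(i). Each block is therefore $o(e^{-\kappa n/2})$. Since
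\begin{equation}
U\sum_{\text{blocks}}e^{-\kappa n/2}=O(1/q),\label{eq:blocks}
\end{equation}
the total is $o(1/q)$.

\emph{Step 3: the shape of $k_0$.} Let $F$ be the periodic function equal to $\sin(\pi a-2\pi s)$ on $(0,a)$ and to $0$ on $(a,1)$. Put
\[
k_\infty(s)=\tfrac12[F(s)+F(-s)],\qquad k_\infty(0)=\tfrac12\sin\pi a .
\]
This function is Lipschitz apart from jumps at $\pm a$. We claim that
\begin{equation}
k_0(s)=k_\infty(s)+O(\delta^3)\quad\text{if }\|s-a\|,\|s+a\|>2\delta^3 .\label{eq:kinf}
\end{equation}
Up to exponentially small errors, $m=\chi$ outside the $\delta^3$-neighborhoods of $\pm a/2$, and $\mu_\psi$ has mass $\pm1$ in these neighborhoods. This proves the claim when $\|s\|>2\delta^3$. For $|s|\le2\delta^3$ it follows from
\[
\int m(y-s)|m'(y)|\,dy=-\int_0^{1/2}\bigl(m(y)m(y-s)\bigr)'dy+O(\delta^3)=1+O(\delta^3).
\]

Now define $c_j$ by the discrete Fourier expansion
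\[
k(l/q)=\tfrac12\cos(2\pi l/q)+\sum_jc_j\,e(jl/q),\qquad l\in\mathbb Z .
\]
The BV bounds and the evenness of $k_0$ give $|c_j|\le C/|j|$ and $|\Im c_j|\le C\delta/|j|$.

Since $|\zeta|\le\frac13$, the points $l/q$ are at distance at least $1/(4q)$ from $\pm a$. The average of $k_1$ over them is $O(\delta/q)$. Eq.~(\ref{eq:kinf}), the trapezoidal rule and $\int_0^aF=0$ give
\[
qc_0=\tfrac12F(0+)+\sum_{0<l<qa}F(l/q)+o(1)=\bigl(\tfrac12-\{qa\}\bigr)F(a-)+o(1)=-\frac\zeta2+o(1).
\]

For the uniform bound, note that $\|k_0-\frac12\cos2\pi s\|_1=o(\delta)$. Hence
\[
|c_j|\le\|k_1\|_1+o(\delta)\le\|\phi_1\|_1+o(\delta).
\]
With $t=2\pi x$, we have $\phi_1=-\omega\chi\,\frac{d}{dt}(t\cos t)+o(\delta)$ in $L^1$. On $[0,\pi/2]$ the function $t\cos t$ is concave and at most $t(\frac\pi2-t)\le\pi^2/16$. Therefore
\[
\|\phi_1\|_1\le\frac\omega{2\pi}\cdot\frac{4\pi^2}{16}+o(\delta)=\frac{\pi\omega}8+o(\delta).
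\]

\emph{Step 4: replacement of $\alpha$ by $p/q$.} In a block starting at $n$, the arcs from $n'p/q$ to $n'\alpha$ start at distinct points of $\mathbb Z/q$ and have length $O((1+\kappa n)/q)$. They cover each point $O(1+\kappa n)$ times. For a BV function $f$, the block sum of $|f(n'\alpha)-f(n'p/q)|$ is thus at most $C(1+\kappa n)\operatorname{Var}f$. By eq.~(\ref{eq:blocks}), the replacement in $k_1$ changes $T$ by $O(\delta/q)$.

For $k_0$, the same bound shows that the terms with $\kappa n|v|>\frac13$ change by $O(e^{-c/|v|}/q)=O(|v|/q)$ in total. For the other terms the arcs are shorter than $1/(5q)$, so they stay away from $\pm a$. Eq.~(\ref{eq:kinf}) then bounds the difference by $C\kappa n|v|/q+O(\delta^3)$. These terms change by $O(|v|/q)+o(1/q)$ in total.

\emph{Step 5: summation.} Up to the errors above,
\[
T(\lambda)=\frac U4\sum_\pm\frac1{e^{\kappa+z\mp\ii\omega}-1}+\sum_j\frac{Uc_j}{e^{\kappa+z-\ii j\omega}-1}.
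\]
The angles $j\omega$ are equally spaced modulo $2\pi$. In the last sum, all terms except the nearest one therefore total $O(U\delta q\log q)=o(1/q)$. At $z=0$ the first sum contributes $O(\delta^2)$, and the term $j=0$ is $-\sigma+o(1/q)$. This evaluates $T(1)$ and proves the lemma.
\end{proof}

\subsection{Results}
The zeros of $\Omega$ correspond to a shift of the bump and to a modulation of its speed at frequency $\sqrt2\,\omega$. The grating damps these motions when $\sigma>0$. We must still exclude resonances between them and the other harmonics of $X$. For $0<\theta<1$, we call $p/q$ \emph{$\theta$-regular} if
\begin{equation}
\Bigl\|(j-r)\frac pq\Bigr\|\ge\frac\theta{\sqrt{q|j|}}\qquad\text{for }r\in\{0,\pm\sqrt2\}\text{ and }\frac q{2p}\le|j|\le\frac q2 .\label{eq:regular}
\end{equation}
Lemma~\ref{lem:frac} of the Appendix shows that most fractions in our range are regular when $\theta$ is small.

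\begin{theorem}\label{thm:stab}
For every $\gamma>0$ and $\theta\in(0,1)$ there is $\eta\in(0,\frac13]$ such that the following holds for every $\varepsilon>0$ and all large $\tau$. Let $\beta J_1\ge\tau^2$. Consider an RB that satisfies (\ref{eq:regime}) for a $\theta$-regular fraction, with
\[
\varepsilon\le|\zeta|\le\eta,\qquad |v|\le\eta|\zeta| .
\]
If $\{qa_0\}<\frac12$, the RB is stable. If $\{qa_0\}>\frac12$, it has a real eigenvalue greater than $1$.
\end{theorem}

\begin{proof}
For small $\eta$ and large $\tau$, Lemma~\ref{lem:E} gives $|\mathcal E|\le|\sigma|/10$ on $\mathcal S$.

Suppose that $\zeta<0$. At $z=\kappa$ we have $E=\sigma/2+\mathcal E+o(1/q)<0$. Since $E$ is real on the real axis and $E=\lambda+O(1)$, it has a zero $\lambda>1$.

Suppose now that $\zeta>0$. The rational function $E_1$ has three zeros, and its two finite poles have modulus $e^{-\kappa}$. We have $\Omega'(0)=2$ and $\Omega'(\pm\sqrt2)=4$. Eq.~(\ref{eq:E1}) and Rouch\'e's theorem place the zeros at
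\[
z=\ii\omega r_0-\frac\sigma{\Omega'(r_0)}+o(\sigma),\qquad r_0\in\{0,\pm\sqrt2\}.
\]
As $\kappa=o(\sigma)$, they lie inside the circle $|\lambda|=e^{-\kappa/4}$. Hence
\[
E_0=E_1\,\frac{\lambda-1}{\lambda-e^{-\kappa}}=E_1-\frac{(e^\kappa-1)E_1}{e^{\kappa+z}-1}
\]
is analytic on and outside this circle and has exactly one zero there. Both $E$ and $E_0$ are $\lambda+O(1)$ at infinity. It suffices to show that
\begin{equation}
(1-t)E_0+tE\ne0\qquad\text{for }\Re z=-\kappa/4\text{ and }0\le t\le1.\label{eq:homotopy}
\end{equation}
The argument principle then shows that $E$ also has exactly one zero outside the circle, namely $\lambda=1$. Let $j$ be as in Lemma~\ref{lem:E}.

\emph{Case 1: $r\notin\mathcal S$.} We have $|E_1|\ge(\frac76-o(1))\omega$. For bounded $r$ away from $\pm1$, this is eq.~(\ref{eq:E1}). Near $r=\pm1$ one pole term dominates, and for large $|r|$ the term $\lambda-1$ dominates. On the other hand,
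\[
|E-E_1|\le\frac43\,\Gamma\,\frac{\pi\omega}8+o(\delta)\le\Bigl(\frac\pi3+o(1)\Bigr)\omega .
\]
Since $\frac\pi3<\frac76$ and $E_0=E_1(1+o(1))$, we obtain $|E-E_0|<|E_0|$.

\emph{Case 2: $r\in\mathcal S$ and $j=0$.} Here $E_1=\sigma+O(|z|)$, so
\[
E-E_0=\frac{Uc_0+(e^\kappa-1)E_1}{e^{\kappa+z}-1}+\mathcal E=\mathcal E+o(1/q).
\]
Also $\Re E_1=\sigma+O(\delta^2)$ and $|z|\ge\frac13|z+\kappa|$. Thus $|E_0|\ge\sigma/4>|E-E_0|$.

\emph{Case 3: $r\in\mathcal S$ and $j\ne0$.} Let $y\equiv(r-j)\omega$ modulo $2\pi$, with $|y|\le\pi/q$. If $|j|<q/(2p)$, then $|j\omega|<\pi$ and $|y|\ge\omega/10>\pi/q$. Hence $|j|\ge q/(2p)$, and so $\Im c_j=O(\delta^2)$. Since $|z|\ge\pi/q$, we also have $E_1=O(|z|)$ and $E_0=E_1+O(\delta^2)$. If (\ref{eq:homotopy}) fails, it follows that
\[
|\sigma+\ii\omega\Omega(r)+P|\le\frac\sigma5,\qquad P=\frac{tU\Re c_j}{\frac34\kappa+\ii y}.
\]
In particular $\frac45\sigma\le|\Re P|\le\frac65\sigma$. Because the numerator of $P$ is real,
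\[
|P|^2=\frac{4tU|\Re c_j|}{3\kappa}\,|\Re P|\le\frac{C\sigma}{|j|}.
\]
Let $r_0$ be the zero of $\Omega$ in the component of $\mathcal S$ containing $r$. Then
\[
\omega|r-r_0|\le\omega|\Omega(r)|\le|P|+\frac\sigma5\le C\sqrt{\frac{\zeta}{q|j|}} .
\]
The bound $|P|\ge\frac45\sigma$ gives $|y|\le CU/(\sigma|j|)=o(1/q)$. Together,
\[
2\pi\Bigl\|(j-r_0)\frac pq\Bigr\|\le|y|+\omega|r-r_0|\le\frac{C\sqrt\eta+o(1)}{\sqrt{q|j|}} .
\]
For small $\eta$ this contradicts (\ref{eq:regular}).
\end{proof}

\section{Coexisting rotating bumps}
\label{sec:count}
We now count the fractions that capture the bump in one network. Proportions of parameters refer to Lebesgue measure.

\begin{theorem}\label{thm:count}
Fix $\gamma>0$. In each of the following cases there is $c>0$ such that the statement holds for all large $\tau_*$.

(a) Fix $b\ne0$ such that $\Phi$ has a simple root in $(0,1)$. For a proportion at least $c$ of the values $\tau\in[\tau_*,2\tau_*]$, and every $\beta$ with $\beta J_1\ge\tau^2$, the network has at least $c\log\tau$ RBs with distinct positive speeds.

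(b) For a proportion at least $c$ of the pairs
\[
(\tau,\,J_0/J_1)\in[\tau_*,2\tau_*]\times[-\tau_*^{-0.52},\tau_*^{-0.52}],
\]
and every $\beta$ with $\beta J_1\ge\tau^2$, the network has at least $c\log\tau$ \emph{stable} RBs with distinct positive speeds.
\end{theorem}

\begin{proof}
Choose the parameters uniformly at random. Let $\alpha_*$ be the value of $\alpha_0$ at $\tau=\tau_*$, taken at $b=0$ in case (b). Given $b$, the variable $\alpha_0$ has density at least $c/\alpha_*$ on $[0.75\alpha_*,0.95\alpha_*]$. Put $I=[0.8\alpha_*,0.9\alpha_*]$.

We call a power of two $N\in[\tau_*^{0.56},\tau_*^{0.59}]$ a scale. The number $L$ of scales is of order $\log\tau_*$. For each scale we consider the reduced fractions $p/q\in I$ with $N\le q<2N$.

In case (a), $2a_0$ is not an integer. Of two consecutive values of $q$, at least one satisfies $\|2qa_0\|\ge\frac12\|2a_0\|$. By Lemma~\ref{lem:frac}(i), each scale has at least $c\alpha_*N^2$ fractions with such a denominator. For these, $\zeta$ stays away from $0$ and $\pm1$, so $|\Lambda(\zeta,1)|\ge c$. Since $\Lambda$ is odd in $v$, there is a constant $d_0\in(0,\frac18)$ such that Theorem~\ref{thm:lock}(c) gives an RB with $|v|\le1$ whenever $|d|\le d_0$.

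In case (b), Lemma~\ref{lem:frac} lets us fix $\theta$ so that each scale has at least $c\alpha_*N^2$ fractions that are $\theta$-regular. Take $\eta$ from Theorem~\ref{thm:stab}. We have $da_0/db=-\gamma/4+o(1)$ and $q\tau_*^{-0.52}\to\infty$. For each of these fractions, the event $\eta/2\le\zeta\le\eta$ therefore has probability $\eta/4+o(1)$. On this event $\Lambda(\zeta,\eta^2/2)\ge c$. If in addition $|d|\le d_0$, for a suitable constant $d_0\in(0,\frac18)$, Theorem~\ref{thm:lock}(c) gives an RB with $|v|\le\eta^2/2$. This RB is stable by Theorem~\ref{thm:stab}.

In both cases, the event $|d|\le d_0$ has probability at least $c/(\alpha_*N^2)$ given $b$. Distinct fractions of one scale are more than $1/(4N^2)$ apart, so these events are disjoint within a scale. Each scale thus yields an RB of the required kind with probability at least some constant $c_1>0$.

The number of successful scales is at most $L$, and its mean is at least $c_1L$. It is therefore at least $c_1L/2$ with probability at least $c_1/2$. Finally, distinct fractions differ by at least $1/(qq')$. The corresponding speeds differ from them by $O(1/(q\tau))$ and $O(1/(q'\tau))$, which are both $o(1/(qq'))$. The speeds are therefore distinct.
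\end{proof}

Each dyadic range of $q$ contains $O(1)$ fractions with bounded detuning. By Theorem~\ref{thm:lock}(b), $\log\tau$ is therefore the largest possible order for the number of fractions with $q\le\tau^{0.6}$ that carry a locked RB.

\section{Conclusion}
With slow recovery and low noise, the RB phase of the ring network can contain arbitrarily many stable states. Those constructed here have the same width and speed to leading order. They differ in a fine grating of synaptic efficacy, and they are labeled by continued fraction convergents of the leading-order speed. The right side of the locking condition (\ref{eq:rule}) comes entirely from the harmonics $q,2q,\dots$ of the bump. High harmonics were found to be dispensable for stationary bumps at moderate coupling \cite{IOO}, but they cannot be dropped for rotating bumps in the present regime.

The mechanism relies on parallel updating. The results are asymptotic and the constant $c$ is small, so we make no claim about the parameter values simulated in \cite{IOO}. We have not bounded the total number of RBs, and we have not determined the stability of locked RBs at fixed $J_0/J_1\ne0$. Another remaining question is how the fluctuations of a finite stochastic network move the bump from one fraction to another.

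\section{Appendix: Sums along a rotation and counting of fractions}
The first lemma collects standard estimates of Koksma and Denjoy--Koksma type \cite{KN}. For a function $f$ on $\T$, put
\[
D_n^f(x)=\sum_{k=1}^nf(x+k\alpha)-\int_0^nf(x+t\alpha)\,dt .
\]
By definition,
\begin{equation}
D_{n+k}^f(x)=D_n^f(x)+D_k^f(x+n\alpha).\label{eq:cocycle}
\end{equation}

\begin{lemma}\label{lem:rot}
Let $\sup|f|+\operatorname{Var}f\le1$, and let $\alpha$ be of order $\delta$.

(i) Suppose that $\int f=0$, that $|r|\le2$, and that $r$ is at distance at least $\frac1{20}$ from the nonzero integers. Then
\[
\sum_{k=1}^nf(x\pm k\alpha)\,e(kr\alpha)=O(\alpha^{-1}+n\alpha).
\]

(ii) We have $D_n^f=O(1+n\alpha)$. If $p/q$ is reduced, $q\le\tau^{0.6}$ and $q\alpha-p=O(\delta^2)$, then also $D_n^f=O(p+n/q)$.

(iii) If $h$ has period $\alpha$ on $\mathbb R$ and mean $\bar h$, then
\[
\int_{-1/2}^{1/2}fh=\bar h\int f+O(\alpha\sup|h|).
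\]
\end{lemma}

\begin{proof}
A sum over $1\le k\le n$ differs from the integral over $[0,n]$ by at most the variation of the integrand. In (i) and (ii) this variation is $O(1+n\alpha)$. The Fourier coefficients of $f$ are $O(1/|j|)$, so the integral in (i) is at most
\[
\frac C\alpha\sum_{j\ne0}\frac1{|j|\,|r\pm j|}=O(1/\alpha).
\]

For the second bound in (ii), the points $k\alpha$, $1\le k\le q$, lie within $1/q$ of the distinct points $kp/q$. The sum and the integral in $D_q^f$ are thus both $q\int f+O(1)$. Eq.~(\ref{eq:cocycle}) splits $D_n^f$ into $\lfloor n/q\rfloor$ such blocks and a remainder of size $O(1+q\alpha)=O(p)$.

For (iii), integrate by parts against a primitive of $h-\bar h$, which is $O(\alpha\sup|h|)$.
\end{proof}

\begin{lemma}\label{lem:frac}
Let $I$, $\alpha_*$ and $N$ be as in the proof of Theorem~\ref{thm:count}. Consider the reduced fractions $p/q\in I$ with $N\le q<2N$.

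(i) For any set $S$ of at least $N/3$ integers in $[N,2N)$, at least $c\alpha_*N^2$ of these fractions have $q\in S$.

(ii) For fixed $\theta$ and large $\tau_*$, at most $C\sqrt\theta\,\alpha_*N^2$ of these fractions fail to be $\theta$-regular. Here $C$ does not depend on $\theta$.
\end{lemma}

\begin{proof}
(i) Let $\varphi$ be Euler's function. By M\"obius inversion, the denominator $q$ has $|I|\varphi(q)+O(q^{0.01})$ numerators, and the main term dominates. The classical bound $\sum_{q<2N}q/\varphi(q)=O(N)$ and the Cauchy--Schwarz inequality give $\sum_{q\in S}\varphi(q)/q\ge cN$.

(ii) Suppose first that (\ref{eq:regular}) fails with $|j|\ge\theta q$. Then $\|(j-r)p/q\|<\sqrt\theta/q$. This is impossible for $r=0$, and for $r=\pm\sqrt2$ it implies $\|\sqrt2\,p\|<\sqrt\theta$. Here $p\le2\alpha_*N$ and $\alpha_*N\to\infty$. By the equidistribution of $\sqrt2\,p$ modulo $1$, there are $O(\sqrt\theta\,\alpha_*N^2)$ such pairs $(p,q)$.

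Otherwise (\ref{eq:regular}) fails for some $j$ with $1/(2\alpha_*)\le|j|<2\theta N$. For given $j$ and $r$, this confines $p/q$ to $O(\alpha_*|j|)$ intervals of length $O(\theta|j|^{-3/2}N^{-1/2})$. Our fractions are $1/(4N^2)$-separated. The number of exceptions is therefore at most
\[
C\sum_{0<|j|<2\theta N}\alpha_*|j|\bigl(1+\theta N^{3/2}|j|^{-3/2}\bigr)\le C\theta^{3/2}\alpha_*N^2 .\qedhere
\]
\end{proof}

\end{document}
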